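# The Price of Harmlessness: What a Nonlinear First Stage Is Worth in Linear IV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning can raise a first-stage $R^2$ by finding nonlinear effects of the instrument on the treatment. We ask what the extra $R^2$ is worth to a researcher who wants to keep a guarantee of two-stage least squares: if the instrument's conditional mean is linear in the covariates, inference survives a nonlinear covariate function in the outcome equation. Suppose there are $d$ continuous covariates and that function has $s$ derivatives. At every instrument strength, the best confidence set that keeps the guarantee has radius of order $\min\{1,(NR_L^2+N_sR_{NL}^2)^{-1/2}\}$, where $R_L^2$ and $R_{NL}^2$ are the parts of the fit that are linear and nonlinear in the instrument. The effective sample size $N_s$ is $N^{4s/d}$, $N/(\log N)^{3/2}$ or $N$, according as $s$ is below, at or above $d/4$. The lower bound covers all procedures. The upper bound comes from a split-sample Anderson–Rubin set, widened by a balance statistic, whose coverage requires no accuracy from the learner. Under strong identification, nonlinearity in the instrument adds no first-order information when $s\le d/4$, and can be used fully when $s>d/4$.

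## 1 Introduction

Applied researchers who use instrumental variables (IV) usually enter their controls linearly, though few believe that the outcome is linear in them. Two-stage least squares (TSLS) forgives this. If the conditional mean of the instrument $W$ is linear in the covariates $X$, the residualized instrument is orthogonal to every function of $X$, so the shape of the covariate function does not matter.

Chen, Chen and Lewis (2020), henceforth CCL, propose a machine-learned first stage. They argue that squared estimation error is inversely proportional to its out-of-sample $R^2$, so that a good learner may rescue a linearly weak instrument. They also see a danger: the learner may obtain its fit from nonlinear functions of the covariates. To prevent this, they use predictions of the form $h(W)+X^\top\ell$.

That restriction does not preserve the guarantee of TSLS. Let $X$ be uniform on $[0,1]$, let $\varepsilon$ be an independent random sign, and let the centered errors $(U,V)$ be independent of both. Set
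$$W=(1+X)\varepsilon,\qquad D=X^2+V,\qquad Y=\tau D+cX^2+U.$$
Here $E[W\mid X]=0$ and the instrument is irrelevant given $X$. The textbook Anderson–Rubin (AR) set has correct coverage. But $X^2=(|W|-1)^2$ is a function of $W$, so the partially linear first stage is strong, and its IV estimand is $\tau+c$. No theorem of CCL is contradicted, since their moment conditions fail at $\tau$ when $c\neq0$.

We therefore ask whether *any* method can use a nonlinear first stage while keeping the guarantee, and how much it can gain. The answer is an exchange rate between two kinds of $R^2$. Fit that is linear in $W$ counts in full, even when its slopes vary with $X$. Fit that is nonlinear in $W$ counts as if the sample size were $N_s$. The discount applies even if the true covariate function is linear and $W$ happens to be independent of $X$, because the data cannot confirm these facts precisely enough.

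**Related Literature.** Linearity of $E[W\mid X]$ is the rich covariates condition of Blandhol et al. (2022). Arora (2026) shows that a first-stage $F$ can remain large when it fails. Scheidegger, Guo and Bühlmann (2025) and Yu (2026) partial covariates out of a learned instrument nonparametrically. Their coverage results need nuisance convergence rates, and the former note that these tighten as the instrument weakens. Our coverage result needs no such rates.

The closest work is Young and Shah (2024). They show that when only some conditional moments of a regressor are estimable, only certain influence functions have uniformly estimable nuisances, and they optimize among those. The quantity $I_L$ below is the IV analogue of their optimum. Our bounds cover all procedures and all instrument strengths, and they locate the smoothness at which $I_L$ can be beaten.

The general difficulty of adjusting for continuous covariates is shown by Robins and Ritov (1997) and Shah and Peters (2020). With an unrestricted design, root-$N$ inference needs $d/2$ derivatives, both in the minimax sense (Robins et al., 2009) and conditionally on the design (Armstrong and Kolesár, 2021). We obtain $d/4$ because we require unconditional coverage everywhere but measure precision at the true law.

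We borrow several tools. The lower bound combines the correlated perturbations of Robins et al. (2009) with the second-moment method of Ingster and Suslina (2003). Liu, Mukherjee and Robins (2020) use U-statistics to detect bias from machine learning. Newey and Robins (2018) fit undersmoothed regressions on separate folds, and Noack and Rothe (2024) construct bias-aware AR sets. An elbow at $d/4$ is known in testing distributions under smooth integral metrics (Tang and Yang, 2023).

## 2 Main theoretical results

We observe $N$ i.i.d. draws of $(Y,D,W,X)\sim P$, with scalar treatment $D$, instruments $W\in\mathbb R^p$ and covariates $X\in[0,1]^d$. Write $Z=(W,X)$ and $\bar X=(1,X^\top)^\top$.

For $s>0$, let $\|g\|_s$ be the smallest $M$ such that, on every subcube of side $r$, the function $g$ is uniformly within $Mr^s$ of a polynomial of degree at most $\lfloor s\rfloor$. This is Hölder smoothness for noninteger $s$ and Zygmund smoothness for integer $s$. Fix $B\ge2$ and $\alpha\in(0,1/2)$. Constants $C$ do not depend on $N$ or $P$.

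**Assumption 1** (The model $\mathcal P(s,B)$). *The pair $(P,\tau)$ satisfies:*

1. *(Exogeneity) $Y=\tau D+g(X)+U$, with $E[U\mid Z]=0$ and $\|g\|_s\le B$.*
2. *(Rich covariates) $E[W\mid X]=\Lambda\bar X$ for some matrix $\Lambda$.*
3. *(Regularity) $|\tau|,|Y|,|D|,\|W\|\le B$. The density $p_X$ lies in $[1/B,B]$. Also $\sigma^2(Z)\equiv E[U^2\mid Z]\ge1/B$ and $\operatorname{Var}(W\mid X)\succeq I/B$.*

Call a sequence of possibly randomized confidence sets $\mathcal C_N$ **harmless** if
$$\limsup_{N\to\infty}\ \sup_{(P,\tau)\in\mathcal P(s,B)}P(\tau\notin\mathcal C_N)\le\alpha .$$
The usual heteroskedasticity-robust AR set, with instruments $W$ and linear controls, is harmless.

Let $\tilde W=W-\Lambda\bar X$ and decompose the first stage as
$$\mu(Z)\equiv E[D\mid Z]=\mu_0(X)+\pi(X)^\top\tilde W+\mu_{NL}(Z),\tag{1}$$
where $\mu_0=E[D\mid X]$ and $\pi=\operatorname{Var}(W\mid X)^{-1}E[\tilde WD\mid X]$. Then $E[\mu_{NL}\mid X]=0$ and $E[\mu_{NL}W\mid X]=0$. Define
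$$R_L^2=E[(\pi^\top\tilde W)^2],\qquad R_{NL}^2=E[\mu_{NL}^2],\qquad r_N=\min\Big\{1,\big(NR_L^2+N_sR_{NL}^2\big)^{-1/2}\Big\},$$
with $N_s$ given in Table 1. When $D$ has unit variance, $R_L^2$ and $R_{NL}^2$ are contributions to the population first-stage $R^2$.

**Table 1.** Effective sample size for nonlinear fit.

| Smoothness | $N_s$ |
|---|---|
| $s<d/4$ | $N^{4s/d}$ |
| $s=d/4$ | $N/(\log N)^{3/2}$ |
| $s>d/4$ | $N$ |

### 2.1 Arbitrary instrument strength

We first describe the procedure. An instrument $f(Z)$ is biased only through its *imbalance*
$$q(x)=p_X(x)\,E[f(Z)\mid X=x].$$
We measure the imbalance at many spatial scales, and weight each scale by how much a smooth $g$ can vary there.

Let $\mathcal V_j$ be the piecewise polynomials of degree at most $\lfloor s\rfloor$ on the $k_j=2^{jd}$ dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. Projections, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure. Set
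$$\kappa=\min\{s/d,1/2\},\qquad\delta_j=k_j^{-\kappa},\qquad a_j=(k_j\delta_j^4)^{1/3},\qquad w_j=\delta_j^2/a_j .$$
Let $j_0$ and $j_1$ be the largest indices with $k_{j_0}\le N/\log^2N$ and $k_{j_1}\le N^2$. Put $\Delta_{j_0}=\Pi_{j_0}$ and $\Delta_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. Finally, let
$$A=\sum_{j=j_0}^{j_1}a_j,\qquad H=\sum_{j=j_0}^{j_1}w_j\Delta_j,\qquad Q=\langle q,Hq\rangle,\qquad K=2^{s+2}B^2 .$$
We write $H(x,x')$ for the kernel of $H$ and $\|H\|_{HS}$ for its Hilbert–Schmidt norm.

**Algorithm 1** (Split-sample AR inference with a balance allowance). Fix $\phi\in(0,1/2)$. Set $\beta=\alpha/3$ and $z=\Phi^{-1}(1-\alpha/6)$.

1. *Split* the data into folds $S_1,S_2$ of size $m=\lfloor\phi N\rfloor$ and $S_3$ of size $n=N-2m$.
2. *Learn.* On $S_1$, use any methods to fit functions $\hat\pi(X)$ and $f_{NL}(Z)$, scaled so that $\|\hat\pi\|\le1$ and $|f_{NL}|\le1$. Estimate $\Lambda$ by OLS on $S_1$ and set $f_L=\hat\pi(X)^\top(W-\hat\Lambda\bar X)$.
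3. *Adjust.* On $S_2$, regress $Y$ and $D$ on $\mathcal V_{j_0}$ by least squares, obtaining $\hat\ell_Y$ and $\hat\ell_D$.
4. *Check balance.* With $\upsilon=B\|H\|_{HS}/m$, compute
$$\hat Q=\frac1{m(m-1)}\sum_{i\ne i'\in S_2}f_{NL}(Z_i)f_{NL}(Z_{i'})H(X_i,X_{i'}),\qquad \hat b=K\Big\{\sqrt{A(2\hat Q+5\upsilon/\beta)_+}+\delta_{j_1}\Big\}.$$
5. *Test.* Let $e(\tau_0)=Y-\hat\ell_Y(X)-\tau_0\{D-\hat\ell_D(X)\}$. Let $M_f(\tau_0)$ and $\hat\sigma_f^2(\tau_0)$ be the $S_3$-averages of $fe(\tau_0)$ and $f^2e(\tau_0)^2$. Define
$$\mathcal C(f,b)=\Big\{|\tau_0|\le B:\ \sqrt n\,|M_f(\tau_0)|\le z\hat\sigma_f(\tau_0)+(\log N)^{-1/2}+\sqrt n\,b\Big\}.\tag{2}$$
6. *Return* $\hat{\mathcal C}_N=\mathcal C(f_L,0)\cap\mathcal C(f_{NL},\hat b)$.

The next two assumptions concern precision only, and coverage uses neither. The first describes the laws at which precision is evaluated. It lets $R_L$ and $R_{NL}$ vanish at arbitrary rates, but excludes first stages concentrated on rare events. The second asks the learners to capture a fixed share of the signal and to be roughly balanced. Expectations of learned functions hold those functions fixed.

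**Assumption 2.** *The pairs $(P,\tau)=(P_N,\tau_N)$ lie in $\mathcal P(s,B/2)$, with $\|\mu_0\|_s\le B$, $\|\pi\|_\infty\le BR_L$ and $\|\mu_{NL}\|_\infty\le BR_{NL}$.*

**Assumption 3.** *Let $G(f)=E[f\cdot(\mu-\mu_0)]$.*

1. *(Relevance) $R_L=O_p(|G(f_L)|)$ and $R_{NL}=O_p(|G(f_{NL})|)$.*
2. *(Rough balance) The imbalance of $f_{NL}$ satisfies $\|q\|_2=O_p((N\log N)^{-1/4})$.*

Under Assumption 2, the choices $\hat\pi=\pi/\|\pi\|_\infty$ and $f_{NL}=\mu_{NL}/\|\mu_{NL}\|_\infty$ satisfy Assumption 3, with $0/0=0$. So the two bounds below match along every sequence allowed by Assumption 2.

Condition 2 is the customary double machine learning rate, up to a logarithm. If $W$ happens to be independent of $X$, it holds for any bounded learned function of $W$ that is centered on a held-out half of $S_1$.

**Theorem 1.**

*(i) For every $\epsilon>0$ there is $c>0$ such that, under Assumption 2, every harmless $\mathcal C_N$ and every sequence $|t_N|\le c\,r_N$ satisfy*
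$$\limsup_N P(\tau+t_N\notin\mathcal C_N)\le\alpha+\epsilon .$$

*(ii) The set $\hat{\mathcal C}_N$ is harmless, whatever the learners.*

*(iii) Under Assumptions 2 and 3, $\ \sup_{\tau_0\in\hat{\mathcal C}_N}|\tau_0-\tau|=O_p(r_N)$.*

*Proof.* The proof uses Lemmas 3–5 of the appendix.

(i) Write $t=t_N$. If $s\le d/4$, apply Lemma 5 to decomposition (1), with
$$\nu=t\mu_0,\qquad\lambda=t\pi^\top\tilde W,\qquad\rho h=t\mu_{NL},\qquad\rho=|t|\,\|\mu_{NL}\|_\infty .$$
If $s>d/4$, take instead $\rho=0$ and $\lambda=t(\mu-\mu_0)$. In both cases Assumption 2 bounds each of $|t|$, $\|\nu\|_s$, $\rho\sqrt{N_s}$ and $\sqrt N\|\lambda\|_\infty$ by $Cc$.

For small $c$, the lemma gives a law $\tilde P$ under which $\tau+t$ is rejected with limiting probability at most $\alpha+Cc$. Moreover, $\chi^2(\tilde P^N\|P^N)\le(1+Cc^2/N)^N-1$, so these product laws are within $Cc$ in total variation. Taking $c$ small proves the claim.

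(ii) Write $\hat g=\hat\ell_Y-\tau\hat\ell_D$ and condition on $S_1\cup S_2$. By Lemma 3, with probability tending to one, the summands of $M_f(\tau)$ are i.i.d. and bounded by a constant. Their mean is $\langle q,g-\hat g\rangle$, where $q$ is the imbalance of $f$.

For $f_L$, rich covariates give $\|q\|_2\le C\|\hat\Lambda-\Lambda\|=O_p(N^{-1/2})$. Lemma 3 then makes the mean $O_p(N^{-1/2}/\log N)$. For $f_{NL}$, Lemmas 3 and 4 bound its absolute value by $\hat b$ with probability at least $1-\beta-o(1)$.

Let $\varsigma^2$ be the variance of a summand. Boundedness gives $\hat\sigma_f(\tau)\ge\varsigma-O_p(N^{-1/4})$. Outside the exceptional events, rejecting $\tau$ therefore requires
$$\sqrt n\,|M_f(\tau)-\langle q,g-\hat g\rangle|>z\varsigma+\tfrac12(\log N)^{-1/2}.$$
This has probability at most $2\{1-\Phi(z)\}+o(1)$. Use the Berry–Esseen theorem if $\varsigma\ge N^{-1/4}$, and Chebyshev's inequality otherwise. All bounds are uniform over $\mathcal P(s,B)$. The two tests and the balance bound each contribute at most $\alpha/3$ in the limit.

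(iii) We have $M_f(\tau_0)=M_f(\tau)-(\tau_0-\tau)\hat G$, where $\hat G$ is the $S_3$-average of $f\cdot(D-\hat\ell_D)$. Thus
$$\hat G=G(f)+\langle q,\mu_0-\hat\ell_D\rangle+O_p(N^{-1/2}).$$
Consider $|M_f(\tau)|$, $|\hat G-G(f)|$, and the supremum of $|M_f(\tau_0)|$ over $\hat{\mathcal C}_N$. By (2) and Lemmas 3 and 4, all three are $O_p(N^{-1/2})$ for $f_L$ and $O_p(N_s^{-1/2})$ for $f_{NL}$. Since $|\tau_0-\tau|\le2B$, uniformly over $\hat{\mathcal C}_N$,
$$|\tau_0-\tau|\,|G(f_L)|=O_p(N^{-1/2}),\qquad|\tau_0-\tau|\,|G(f_{NL})|=O_p(N_s^{-1/2}).$$
The relevance condition completes the proof. ∎

### 2.2 Strong instruments

At a fixed law, the same lemmas give exact constants. Define
$$f_L^\star=E[D\tilde W\mid X]^\top E[U^2\tilde W\tilde W^\top\mid X]^{-1}\tilde W,\qquad f_F^\star=\frac1{\sigma^2}\Big(\mu-\frac{E[\mu/\sigma^2\mid X]}{E[1/\sigma^2\mid X]}\Big).$$
The first is the best instrument that is linear in $\tilde W$. The second is the unrestricted optimal instrument when $g$ is unknown (Chamberlain, 1992). Each satisfies $E[f^\star\mid X]=0$ and $E[f^\star D]=E[f^{\star2}U^2]$. Call this common value $I_L$ or $I_F$, respectively.

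**Theorem 2.** *Fix $(P,\tau)\in\mathcal P(s,B/2)$ and $t\ne0$. Then*
$$\sup_{\mathcal C_N\ \mathrm{harmless}}\ \limsup_NP\big(\tau+t/\sqrt N\notin\mathcal C_N\big)=\Phi\big(|t|\sqrt I-\Phi^{-1}(1-\alpha)\big),\qquad I=\begin{cases}I_L,&s\le d/4,\\ I_F,&s>d/4.\end{cases}$$

*Proof.* Let $f^\star$ be the instrument corresponding to $I$. Set
$$\nu^\star=E[\mu-\sigma^2f^\star\mid X],\qquad h^\star=\mu-\nu^\star-\sigma^2f^\star .$$
For $f_F^\star$ we have $h^\star=0$. For $f_L^\star$, its definition gives $E[h^\star\mid X]=0$ and $E[h^\star W\mid X]=0$.

By mollifying slowly, choose uniformly bounded $\nu_N\to\nu^\star$ in $L^2$ with $\|\nu_N\|_s=o(\sqrt N)$. Apply Lemma 5 with shift $t_N=t/\sqrt N$ and
$$\nu=t_N\nu_N,\qquad\rho h=t_Nh^\star,\qquad\lambda=t_N(\sigma^2f^\star+\nu^\star-\nu_N).$$
Here $\rho=|t_N|\,\|h^\star\|_\infty$. We have $\rho\sqrt{N_s}\to0$, because $N_s=o(N)$ when $s\le d/4$. So the test has asymptotic level $\alpha$ under $\tilde P$.

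The function $\sqrt N(d\tilde P/dP-1)$ is uniformly bounded and converges in $L^2(P)$ to $tf^\star U$. Hence $\log(d\tilde P^N/dP^N)$ converges under $P$ to $\mathcal N(-t^2I/2,t^2I)$. The Neyman–Pearson lemma gives the upper bound.

For attainment, assume $I>0$, since otherwise a randomized test suffices. Replace $|M_f|$ in (2) by $-\operatorname{sgn}(t)M_f$.

- If $s\le d/4$, use only $\mathcal C(f_L,0)$, with $z=\Phi^{-1}(1-\alpha)$.
- If $s>d/4$, use only $\mathcal C(f_{NL},\hat b)$, with $\beta<\alpha$ and $z=\Phi^{-1}(1-\alpha+\beta)$.

The one-sided form of the proof of Theorem 1(ii) shows that these sets are harmless.

Take any learner whose instrument converges in $L^2$ to a positive multiple of $f^\star$ and, in the second case, is roughly balanced. Supplying the true slopes, or the true instrument, is one such learner. By Lemmas 3 and 4, the bias and the allowance are $o_p(N^{-1/2})$. Also $\hat g\to g$ in $L^2$, and $\hat G-E[fD]\to0$ in probability. The Lindeberg theorem gives limiting power $\Phi(|t|\sqrt{(1-2\phi)I}-z)$. Now let $\phi$ and $\beta$ decrease to zero. ∎

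## 3 Discussion

**Rescuing a weak instrument.** Suppose the instrument is linearly weak, so that $NR_L^2$ stays bounded. By Theorem 1, a harmless confidence set can shrink to a point if and only if $N_sR_{NL}^2\to\infty$. A fixed nonlinear signal therefore always permits a rescue, but for $s<d/4$ the rate is only $N^{-2s/d}$. The nonlinear part of the concentration parameter should be multiplied by $N_s/N$. With $s=2$ and sixteen covariates, that factor is $N^{-1/2}$.

**When TSLS cannot be improved.** Suppose $g$ is affine, $\sigma^2$ is constant, $W$ is independent of $X$, and $\mu=h(W)+X^\top\ell$. This is a favorable case for a partially linear first stage. Yet $\pi$ is constant, so TSLS has asymptotic variance $1/I_L$ whenever $R_L>0$. If $s\le d/4$, no harmless procedure has greater local power than the one-sided TSLS test, however much of $h$ the linear fit misses.

**Why $d/4$?** On a grid of $k\le N^2$ cells, an imbalance with random signs can be detected only through pairs of observations that share a cell. It stays hidden up to amplitude $(k/N^2)^{1/4}$. The covariate function can oscillate in step with it, with amplitude $k^{-s/d}$. Their product, $N^{-1/2}k^{1/4-s/d}$, imitates a reduced-form effect of the instrument. It grows with $k$ exactly when $s<d/4$. At $s=d/4$ every scale contributes equally, which produces the logarithm.

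**What removes the discount?** Knowledge of the assignment mechanism does. If $W$ is *known* to be independent of $X$, every centered function of $W$ is balanced. If additional transformations of $W$ are known to have linear conditional means, they can be appended to $W$, and their fit moves into $R_L^2$.

**Limitations.** We assume constant effects and bounded variables. Like other bias-aware methods, Algorithm 1 takes $(s,B)$ as inputs. Its constants were chosen to keep the proofs short and are likely to be conservative in finite samples. We do not claim that a single learner satisfies Assumption 3 at every law. A learner that fails it may lose precision, but coverage is unaffected.

## 4 Conclusion

First-stage fit has two parts that are valued differently once robustness to the covariate function is required. The part linear in the instrument counts at the full sample size. The remainder counts at sample size $N_s$, and no procedure can do better. Above $d/4$ derivatives, a balance check that never uses the outcome removes the discount entirely.

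## A Technical lemmas and proofs

**Lemma 3.** *Let $V$ be a function of one observation with $|V|\le B+B^2$. Let $v=E[V\mid X]$, and let $\hat\ell$ be the least squares fit of $V$ on $\mathcal V_{j_0}$ in $S_2$. The following hold uniformly over $\mathcal P(s,B)$.*

*(a) With probability tending to one, $\|\hat\ell\|_\infty\le C$.*

*(b) If $\|v\|_s\le B$, then $\|\hat\ell-v\|_2=O_p(1/\log N)$. Moreover, with probability tending to one, the imbalance $q$ of $f_{NL}$ satisfies*
$$|\langle q,v-\hat\ell\rangle|\le K\big(\sqrt{AQ}+\delta_{j_1}\big).$$

*Proof.* Write $k=k_{j_0}$, and let $\|\cdot\|_m$ be the empirical $L^2$ norm on $S_2$. Choose an orthonormal basis of $\mathcal V_{j_0}$ whose members are each supported on one cube and bounded by $C\sqrt k$.

The empirical Gram matrix is block diagonal with blocks of fixed size, and its expectation has eigenvalues in $[1/B,B]$. Each entry averages variables whose magnitude and variance are at most $Ck$. By Bernstein's inequality and a union bound, outside an event of probability $Cke^{-m/(Ck)}\to0$,
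$$\|\varphi\|_2^2/(2B)\le\|\varphi\|_m^2\le2B\|\varphi\|_2^2\qquad\text{for all }\varphi\in\mathcal V_{j_0}.\tag{3}$$
We work on the event (3).

(a) For the indicator $\mathbf 1$ of any of the $k$ cubes,
$$\|\hat\ell\mathbf 1\|_\infty^2\le Ck\|\hat\ell\mathbf 1\|_m^2\le Ck\|V\mathbf 1\|_m^2\le Ck\|\mathbf 1\|_m^2\le C.$$

(b) Let $\bar\ell$ be the empirical projection of $v$ onto $\mathcal V_{j_0}$. Choose $v_0\in\mathcal V_{j_0}$ with $\|v-v_0\|_\infty\le B\delta_{j_0}$. Projections are contractions, so (3) gives
$$\|\Pi_{j_0}v-\bar\ell\|_2\le\|\Pi_{j_0}(v-v_0)\|_2+\|v_0-\bar\ell\|_2\le(1+\sqrt{2B})B\delta_{j_0}.$$

Given $S_1$ and the covariates in $S_2$, the coefficient vector of $\hat\ell-\bar\ell$ has mean zero and covariance at most $(C/N)I$. Thus $\|\hat\ell-\bar\ell\|_2^2=O_p(k/N)$, which gives the first claim. Chebyshev's inequality also gives
$$|\langle q,\hat\ell-\bar\ell\rangle|\le\delta_{j_0}\|\Pi_{j_0}q\|_2,$$
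except with probability $C/(N\delta_{j_0}^2)\le Ck/N\to0$.

Now expand
$$v-\hat\ell=(\Pi_{j_0}v-\hat\ell)+\sum_{j_0<j\le j_1}\Delta_jv+(v-\Pi_{j_1}v).$$
For $j>j_0$ we have $\|\Delta_jv\|_2\le\|v-\Pi_{j-1}v\|_2\le2^sB\delta_j$. Also $\|v-\Pi_{j_1}v\|_2\le B\delta_{j_1}$ and $\|q\|_2\le B$. Therefore
$$|\langle q,v-\hat\ell\rangle|\le K\Big(\sum_{j=j_0}^{j_1}\delta_j\|\Delta_jq\|_2+\delta_{j_1}\Big).$$
Since $\delta_j=\sqrt{a_jw_j}$ and $Q=\sum_jw_j\|\Delta_jq\|_2^2$, Cauchy–Schwarz bounds the sum by $\sqrt{AQ}$. ∎

**Lemma 4.** *Under Assumption 1, $K(\sqrt{AQ}+\delta_{j_1})\le\hat b$ with probability at least $1-\beta$. Under condition 2 of Assumption 3, both sides are $O_p(N_s^{-1/2})$, and both are $o_p(N^{-1/2})$ if $s>d/4$.*

*Proof.* Given $S_1$, the U-statistic $\hat Q$ has mean $Q$. Hoeffding's variance formula and the bound $\|Hq\|_2^2\le\|H\|_{HS}\,Q$ give
$$\operatorname{Var}\hat Q\le\frac{4B\|Hq\|_2^2}m+\frac{2B^2\|H\|_{HS}^2}{m(m-1)}\le4\upsilon(Q+\upsilon).$$
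By Chebyshev's inequality, with probability at least $1-\beta$,
$$|\hat Q-Q|\le2\sqrt{\upsilon(Q+\upsilon)/\beta}\le(Q+\upsilon)/2+2\upsilon/\beta .$$
On that event $Q\le2\hat Q+5\upsilon/\beta$, which proves the first claim. The variance bound also shows that $\hat Q=O_p(Q+\upsilon)$.

Since $w_j^2k_j=a_j$, we have $\upsilon\le C\sqrt A/N$. Also $\delta_{j_1}=(a_{j_1}^3/k_{j_1})^{1/4}\le CA^{3/4}N^{-1/2}$. Both sides are therefore $O_p(\sqrt{AQ}+A^{3/4}N^{-1/2})$. The weights $w_j=k_j^{-(1+2\kappa)/3}$ decrease in $j$, so
$$Q\le w_{j_0}\|q\|_2^2=O_p\big(k_{j_0}^{-(1+2\kappa)/3}(N\log N)^{-1/2}\big).$$
There are three cases.

- If $\kappa<1/4$, then $A\asymp N^{2(1-4\kappa)/3}$. The ratio of $Q$ to $\sqrt A/N$ is $O_p(N^{(4\kappa-1)/6})$ up to logarithms, so it vanishes. The bound is $O_p(N^{-2\kappa})$.
- If $\kappa=1/4$, then $A\asymp\log N$ and $Q=O_p(\sqrt A/N)$. The bound is $O_p(N^{-1/2}(\log N)^{3/4})$.
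- If $\kappa>1/4$, then $A\asymp a_{j_0}\to0$ and $AQ\le C\delta_{j_0}^2\|q\|_2^2=o_p(1/N)$. The bound is $o_p(N^{-1/2})$. ∎

The last lemma shows that a reduced-form shift of order $N_s^{-1/2}$ can be hidden, provided it is conditionally orthogonal to $1$ and $W$. All objects in it may depend on $N$.

**Lemma 5.** *There are $c_0,C>0$ with the following property. Let $(P,\tau)\in\mathcal P(s,B/2)$ and suppose that*
$$t\mu(Z)=\nu(X)+\rho h(Z)+\lambda(Z),$$
*where:*

- *$|h|\le1$, $E[h\mid X]=0$ and $E[hW\mid X]=0$;*
- *$\rho\ge0$, with $\rho=0$ if $s>d/4$;*
- *$\max\{|t|,\|\nu\|_s,\rho\sqrt{N_s}\}\le c_0$ and $\|\lambda\|_\infty=O(N^{-1/2})$.*

*Put $\sigma_t^2=\sigma^2-tE[UD\mid Z]$. Let $\tilde P$ have density $\tilde p=1+\lambda U/\sigma_t^2$ with respect to $P$. Then every harmless $\mathcal C_N$ satisfies*
$$\limsup_N\tilde P(\tau+t\notin\mathcal C_N)\le\alpha+C\limsup_N\rho\sqrt{N_s}.$$

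*Proof.* Take $c_0$ small and $N$ large, so that $\sigma_t^2\ge1/B$ and $\tilde p\ge1/2$. If $s>d/4$, Step 2 below with $\gamma=\xi=0$ shows that $(\tilde P,\tau+t)$ itself lies in the model, and the claim follows. So assume $\kappa=s/d\le1/4$.

*Step 1: two correlated oscillations.* Choose $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{l\in\mathbb Z^d}\psi(x-l)^2=1$. For independent random signs $\omega=(\omega_{jl})$, set
$$u_j(x)=\sum_l\omega_{jl}\,\psi(2^jx-l).$$
Level $j$ involves at most $Ck_j$ bumps, each supported on a set of probability at most $C/k_j$. For every $x$, we have $|u_j(x)|\le C$ and $E_\omega[u_j(x)u_{j'}(x)]=1\{j=j'\}$.

In this proof, sums over $j$ range over $N^{2-\kappa}\le k_j\le N^2$. Put $A'=\sum_ja_j$, so that $N/A'^{\,3/2}\asymp N_s$. Define $\eta\ge0$ by $\eta^2=\rho\sqrt N/A'^{\,3/4}$, so that $\eta^2\asymp\rho\sqrt{N_s}$. Set
$$\epsilon_j=\Big(\frac{a_jk_j}{A'N^2}\Big)^{1/4},\qquad\gamma_\omega=\eta\sum_j\delta_ju_j,\qquad\xi_\omega=-\eta\sum_j\epsilon_ju_j .$$
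Because $\delta_j(a_jk_j)^{1/4}=a_j$, we have
$$E_\omega[\xi_\omega(x)\gamma_\omega(x)]=-\rho\qquad\text{for every }x.\tag{4}$$
Geometric sums give $\|\xi_\omega\|_\infty\le C\eta$ and $\|\gamma_\omega\|_\infty\le CN^{-\kappa(2-\kappa)}$.

We also have $\|\gamma_\omega\|_s\le C\eta$. To see this, fix a cube of side $r$. Approximate $u_j$ by its Taylor polynomial of degree $\lfloor s\rfloor$ when $2^jr\le1$, and by zero otherwise. The total error is at most
$$C\eta\sum_j2^{-js}\min\{1,(2^jr)^{\lfloor s\rfloor+1}\}\le C\eta r^s.$$

*Step 2: laws with coefficient $\tau+t$.* Define $P_\omega$ by its density with respect to $P$:
$$p_\omega=(1+\xi_\omega h)(1+\theta_\omega U),\qquad\theta_\omega=(\gamma_\omega+\rho h+\lambda)/\sigma_t^2 .$$
Both factors are positive, and $\|\theta_\omega\|_\infty\to0$. The first factor changes only the law of $W$ given $X$, and it preserves $E[W\mid X]$. The second changes only the law of $(Y,D)$ given $Z$. Under $P_\omega$,
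$$E[Y-(\tau+t)D\mid Z]=g+\theta_\omega\sigma_t^2-t\mu=g-\nu+\gamma_\omega .$$
This is a function of $X$ with seminorm at most $B/2+c_0+C\eta\le B$.

The supports and $p_X$ are unchanged, and $|\tau+t|\le B$. Reweighting by a density bounded below by $1-\epsilon$ leaves any variance at least $1-\epsilon$ times its old value. So for small $c_0$ both variance bounds in Assumption 1 persist. Hence $(P_\omega,\tau+t)\in\mathcal P(s,B)$ for every $\omega$.

*Step 3: the mixture is close to $\tilde P^N$.* Direct expansion gives
$$p_\omega-\tilde p=\xi_\omega h+\Gamma_\omega,\qquad\Gamma_\omega=\{(1+\xi_\omega h)(\gamma_\omega+\rho h)+\xi_\omega h\lambda\}\,U/\sigma_t^2 .$$
By (4), $E_\omega\Gamma_\omega=0$ pointwise. Equation (4) also gives $\rho\le CN^{-\kappa(2-\kappa)}$. Since $\kappa(2-\kappa)<1/2$, it follows that $\sup_\omega\|\Gamma_\omega\|_\infty=O(N^{-\kappa(2-\kappa)})$.

Let $\bar P_N=E_\omega P_\omega^N$, and let $\omega'$ be an independent copy of $\omega$. Then
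$$1+\chi^2(\bar P_N\|\tilde P^N)=E_{\omega,\omega'}\Big(1+\int\frac{(p_\omega-\tilde p)(p_{\omega'}-\tilde p)}{\tilde p}\,dP\Big)^N\le E\,e^{\omega^\top\mathsf M\omega'+T}.\tag{5}$$
Here the symmetric matrix $\mathsf M$ is defined by $\omega^\top\mathsf M\omega'=N\int\xi_\omega\xi_{\omega'}h^2\tilde p^{-1}dP$. The remainder $T$ collects the three terms that contain $\Gamma_\omega$ or $\Gamma_{\omega'}$.

We first bound the bilinear term. For $j\le j'$, each bump at level $j'$ meets at most $C$ bumps at level $j$. Each such pair contributes an entry of magnitude at most $CN\eta^2\epsilon_j\epsilon_{j'}/k_{j'}$. Hence
$$\|\mathsf M\|_F^2\le C\eta^4\sum_{j\le j'}\frac{N^2\epsilon_j^2\epsilon_{j'}^2}{k_{j'}}=C\eta^4\sum_{j\le j'}\frac{\sqrt{a_ja_{j'}}}{A'}\,2^{-(j'-j)d/2}\le C\eta^4,$$
where the last step uses $2\sqrt{a_ja_{j'}}\le a_j+a_{j'}$.

Since $\cosh y\le e^{y^2/2}$, replacing $\omega$ and then $\omega'$ by standard Gaussian vectors can only increase $Ee^{2\omega^\top\mathsf M\omega'}$. For small $c_0$ this gives
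$$Ee^{2\omega^\top\mathsf M\omega'}\le\det(I-4\mathsf M^2)^{-1/2}\le e^{C\eta^4}.$$

Next, $T$ has mean zero, and its integrand is $O(N^{-\kappa(2-\kappa)})$. Flipping one sign at level $j$ alters the integrand only on the support of one bump. It therefore changes $T$ by $O(N^{1-\kappa(2-\kappa)}/k_j)$. The squares of these changes sum to
$$O\Big(N^{2-2\kappa(2-\kappa)}\sum_jk_j^{-1}\Big)=O\big(N^{-3\kappa+2\kappa^2}\big)\to0 .$$
A centered function of independent variables with coordinatewise oscillations $c_i$ satisfies $Ee^{yT}\le\exp(y^2\sum_ic_i^2/8)$ (McDiarmid, 1989). Thus $Ee^{2T}\le1+o(1)$.

Cauchy–Schwarz in (5) now gives $\chi^2(\bar P_N\|\tilde P^N)\le C\eta^4+o(1)$. The total variation distance is therefore at most $C\rho\sqrt{N_s}+o(1)$. By Step 2 and harmlessness, $\limsup_N\bar P_N(\tau+t\notin\mathcal C_N)\le\alpha$, and the lemma follows. ∎
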